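# Sharp Duality Gap Bounds for Approximate State Abstraction in Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much equilibrium quality is lost when a two-player zero-sum Markov game is solved through a state abstraction. Suppose that states are merged only when their minimax state-action values differ by at most $\epsilon$, and let $\gamma$ be the discount factor. Ishibashi, Abe, and Iwasaki bounded the duality gap of an abstract equilibrium by $12\epsilon/(1-\gamma)^3$. We show that the worst case is exactly $2(1+\gamma)\epsilon/(1-\gamma)^2$, capped at the trivial value $1/(1-\gamma)$. We then show that, for small $\epsilon$, no self-play learner can improve this guarantee by any constant factor without observing $|\mathcal S|^{1-o(1)}$ ground states. This separates games from Markov decision processes, where a loss arbitrarily close to $\epsilon/(1-\gamma)$ can be guaranteed with a sample size independent of $|\mathcal S|$. Finally, when the ground model is known, a pessimistic use of the same abstraction achieves $(1+\gamma)\epsilon/(1-\gamma)$, and this constant is also optimal.

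## 1 Introduction

Competitive multi-agent reinforcement learning is commonly studied through two-player zero-sum Markov games (TZMGs) (Shapley 1953; Littman 1994). Both the computation and the data needed to solve such a game grow with its state space. State abstraction addresses this by solving a smaller game whose states are groups of the original ones.

For Markov decision processes (MDPs), the cost of grouping is well studied. If the optimal state-action values within each group agree up to $\epsilon$, an optimal abstract policy loses at most $2\epsilon/(1-\gamma)^2$ (Hutter 2014; Abel, Hershkowitz, and Littman 2016). More careful learning algorithms lose only one power of the horizon, with sample sizes that do not depend on the number of ground states (Dong, Van Roy, and Zhou 2019).

In a game, an abstract policy must also withstand an opponent who sees the ground state. Ishibashi, Abe, and Iwasaki (2024) analyzed this setting. Their main theorem bounds the duality gap of any abstract equilibrium by $12\epsilon/(1-\gamma)^3$.

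Under the same hypothesis, this paper replaces that bound by

$$B:=\frac{2(1+\gamma)\epsilon}{(1-\gamma)^2},$$

and shows that $B$ is attained whenever it is nontrivial (Theorem 1). Second, we prove that $B$ is optimal among all self-play learners that observe at most $|\mathcal S|^{1-\zeta}$ states, for any fixed $\zeta>0$ (Theorem 2). This holds even if their policies use ground states and full histories. Thus the improvement available in MDPs is impossible in games. Third, we remove a further horizon factor when the ground model is known, under a weaker hypothesis and with the optimal constant (Theorem 5). At $\gamma=0.9$, the earlier bound is $12000\epsilon$, Theorem 1 gives $380\epsilon$, and Theorem 5 gives $19\epsilon$.

**Related Literature.** The abstraction framework is that of Li, Walsh, and Littman (2006). Van Roy (2006) showed that fixed aggregation weights can cause a loss quadratic in the horizon in MDPs, and that weights given by invariant distributions do better. Dong, Van Roy, and Zhou (2019) obtained a loss linear in the horizon by optimistic Q-learning in episodic MDPs. Russo (2020) did so by policy gradient, under a closeness assumption on all abstract policies. Petrik and Subramanian (2014) removed a horizon factor by treating the aggregated MDP as a robust MDP. Theorem 5 carries their idea to simultaneous-move games. Related upper and lower abstractions are used in verification (Kwiatkowska, Norman, and Parker 2006; Chatterjee, de Alfaro, and Roy 2011).

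For games, Sandholm and Singh (2012) bound abstraction loss through errors in rewards and transitions. Lagoudakis and Parr (2002) extend greedy-policy bounds from MDPs. Applying the greedy-policy argument of Singh and Yee (1994) to each player, together with Lemma 2 of Ishibashi, Abe, and Iwasaki (2024), already gives $4\epsilon/(1-\gamma)^2$. The new content of Theorem 1 is therefore the exact worst case. Theorem 2 is our main technical result. It uses two known devices: hiding structure among many randomly labeled states (Foster et al. 2022; Jia et al. 2024), and priors with matching moments (Lepski, Nemirovski, and Spokoiny 1999).

## 2 Preliminaries

### 2.1 Two-Player Zero-Sum Markov Games

Let $\mathcal M=\langle\mathcal S,\mathcal A_1,\mathcal A_2,P,R,\gamma\rangle$ be a finite TZMG with rewards in $[0,1]$ and $\gamma\in[0,1)$. Player 1 maximizes the expected discounted reward $V^{\pi_1,\pi_2}(s)$ and player 2 minimizes it. We put $\sigma_1=1$ and $\sigma_2=-1$. Write $\boldsymbol a=(a_1,a_2)\in\mathcal A=\mathcal A_1\times\mathcal A_2$ and

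$$(Pf)(s,\boldsymbol a)=\sum_{s'}P(s'|s,\boldsymbol a)f(s').$$

Functions of actions are extended bilinearly to mixed actions. The norm $\|\cdot\|$ is the maximum norm, and $[n]=\{1,\dots,n\}$. A policy may depend on the history, and it is *Markov* if it depends only on the current state.

Our examples use rewards in $[-1/2,1/2]$. Adding $1/2$ restores the range $[0,1]$ and changes no difference of values.

### 2.2 Nash Equilibrium

Let $\operatorname{val}M$ be the value of a matrix game $M$. It satisfies $|\operatorname{val}M-\operatorname{val}M'|\le\|M-M'\|$. By Shapley (1953), the minimax values are the unique solution of

$$Q^*=R+\gamma PV^*,\qquad V^*(s)=\operatorname{val}Q^*(s,\cdot).\tag{1}$$

A Markov profile is a Nash equilibrium from every state exactly when it plays a saddle point of $Q^*(s,\cdot)$ at each $s$.

Define $V^{\dagger,\pi_2}=\sup_{\pi_1}V^{\pi_1,\pi_2}$ and $V^{\pi_1,\dagger}=\inf_{\pi_2}V^{\pi_1,\pi_2}$. Then $V^{\pi_1,\dagger}\le V^*\le V^{\dagger,\pi_2}$. Against a Markov policy, these are optimal values of an MDP and satisfy its Bellman equation. The *duality gap* is

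$$\mathrm{GAP}(\boldsymbol\pi)=\max_s\big(V^{\dagger,\pi_2}(s)-V^{\pi_1,\dagger}(s)\big).$$

Replacing the maximum by an average over a distribution $\rho$ defines $\mathrm{GAP}_\rho(\boldsymbol\pi)\le\mathrm{GAP}(\boldsymbol\pi)$.

## 3 State Abstraction

### 3.1 Abstract Two-Player Zero-Sum Markov Games

Fix a surjection $\phi:\mathcal S\to\mathcal S_A$, and let $G(s_A)=\phi^{-1}(s_A)$. A weight function $w\ge0$ sums to one on every $G(s_A)$. The abstract game $\mathcal M_A$ has

$$R_A(s_A,\boldsymbol a)=\sum_{g\in G(s_A)}w(g)R(g,\boldsymbol a),\qquad P_A(s_A'|s_A,\boldsymbol a)=\sum_{g\in G(s_A)}w(g)P\big(G(s_A')\,|\,g,\boldsymbol a\big).$$

Its minimax values are $Q_A^*$ and $V_A^*$. A Markov equilibrium $\boldsymbol\pi_A^*$ induces the ground profile $\boldsymbol\pi^*_{GA}=\boldsymbol\pi_A^*\circ\phi$.

### 3.2 Self-Play Learners

A *learner with budget $T$* knows $\mathcal S,\mathcal A_1,\mathcal A_2,R,\gamma,\phi$ and $\epsilon$, but not $P$. It observes a sequence of at most $T$ ground states, each produced by one of two operations:

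- **Reset.** It names $s_A$ and receives a uniformly random element of $G(s_A)$.
- **Step.** It chooses both players' actions $\boldsymbol a$ at the last observed state $s$ and receives $s'\sim P(\cdot|s,\boldsymbol a)$.

The learner may be adaptive, randomized and computationally unbounded. It outputs any policy profile $\hat{\boldsymbol\pi}$ of the ground game. We call the uniform distribution on a set $G(s_A)$ a *reset distribution*.

This model covers minimax Q-learning, optimistic self-play, sampled policy gradient, and methods that fit $w$ from trajectories. It does not allow queries at a chosen ground state.

## 4 Abstraction Based on Minimax Values

### 4.1 Exact Suboptimality of Nash Equilibria in Abstract TZMGs

We keep the hypothesis of Ishibashi, Abe, and Iwasaki (2024).

**Assumption 1.** If $\phi(s)=\phi(s')$, then $|Q^*(s,\boldsymbol a)-Q^*(s',\boldsymbol a)|\le\epsilon$ for all $\boldsymbol a\in\mathcal A$.

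**Theorem 1.** *Under Assumption 1, every weight function and every abstract equilibrium satisfy*

$$\mathrm{GAP}(\boldsymbol\pi^*_{GA})\le\min\left\{\frac{2(1+\gamma)\epsilon}{(1-\gamma)^2},\ \frac1{1-\gamma}\right\}.$$

*For every $\gamma\in[0,1)$ and $\epsilon\ge0$, equality is attained in a deterministic game with eight states and two actions per player. There are also games with uniform weights in which every abstract equilibrium comes arbitrarily close to equality.*

The Boltzmann and multinomial bounds of Ishibashi, Abe, and Iwasaki (2024) are derived by reduction to Assumption 1. Using Theorem 1 in those reductions multiplies each bound by $(1-\gamma^2)/6$.

### 4.2 Proofs for Theorem 1

**Proof of Theorem 1.** The upper bound rests on two lemmas. The first is Lemma 2 of Ishibashi, Abe, and Iwasaki (2024).

**Lemma 1.** *Under Assumption 1, $|Q_A^*(\phi(s),\boldsymbol a)-Q^*(s,\boldsymbol a)|\le\epsilon/(1-\gamma)$ for all $s$ and $\boldsymbol a$.*

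**Lemma 2.** *If $\|Q-Q^*\|\le\delta$ and $\boldsymbol\pi(s)$ is a saddle point of $Q(s,\cdot)$ for every $s$, then $\mathrm{GAP}(\boldsymbol\pi)\le2(1+\gamma)\delta/(1-\gamma)$.*

Together they give $\mathrm{GAP}(\boldsymbol\pi^*_{GA})\le B$. The bound $1/(1-\gamma)$ follows from the range of $R$.

For equality, set

$$\kappa=\min\left\{\frac{\epsilon}{1-\gamma},\frac1{2(1+\gamma)}\right\},\qquad b=(1-\gamma)\kappa,\qquad c=(1+\gamma)\kappa.$$

Both action sets are $\{0,1\}$. In the table, paired entries refer to actions $0$ and $1$ of the mover. The other player's action has no effect.

| State | Mover | Reward | Next state | $Q^*$ |
|---|---|---|---|---|
| $g_\pm$ | none | $\pm b$ | $g_\pm$ | $\pm\kappa$ |
| $\bar g_\pm$ | none | $0$ | $g_\pm$ | $\pm\gamma\kappa$ |
| $z_1$ | 1 | $-c,\ c$ | $z_1,\ z_2$ | $-\kappa,\ \kappa$ |
| $\bar z_1$ | 1 | $0,\ 0$ | $g_-,\ g_+$ | $-\gamma\kappa,\ \gamma\kappa$ |
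| $z_2$ | 2 | $c,\ -c$ | $z_2,\ z_1$ | $\kappa,\ -\kappa$ |
| $\bar z_2$ | 2 | $0,\ 0$ | $g_+,\ g_-$ | $\gamma\kappa,\ -\gamma\kappa$ |

The last column solves (1), because $b+\gamma\kappa=c-\gamma\kappa=\kappa$. Merge each state with its barred copy. Their $Q^*$ values differ by $b\le\epsilon$, so Assumption 1 holds.

Put all weight on the barred states. Then $R_A=0$, so always playing $0$ is an abstract equilibrium. Start at $z_1$. If player 1 follows this profile, every reward is $-c$. If player 2 follows it and player 1 plays $1$, every reward is $c$. The gap is at least $2c/(1-\gamma)=\min\{B,1/(1-\gamma)\}$.

For the last assertion we may assume $\epsilon>0$. Take a small $t>0$ and build the same game with $\epsilon-t$ in place of $\epsilon$. Change the reward of action $0$ at $\bar z_p$ to $\sigma_pt$, for $p=1,2$. Barred states are never entered, so Assumption 1 holds with $\epsilon$. At both abstract $z$-states, the mover now strictly prefers action $0$.

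Replace each barred state by $M$ identical copies and use uniform weights. As $M\to\infty$, the abstract rewards and transitions converge to those just considered, and hence so does $Q_A^*$. For large $M$, both movers therefore play $0$ in every abstract equilibrium. The gap is again at least $2c/(1-\gamma)$. Letting $t\to0$ completes the proof. ∎

**Proof of Lemma 1.** Let $d$ be the largest difference in the statement. By (1) in both games,

$$Q_A^*(\phi(s),\boldsymbol a)=\sum_{g\in G(\phi(s))}w(g)\Big[Q^*(g,\boldsymbol a)+\gamma P(V_A^*\circ\phi-V^*)(g,\boldsymbol a)\Big].$$

Since $\|V_A^*\circ\phi-V^*\|\le d$, Assumption 1 gives $d\le\epsilon+\gamma d$. ∎

**Proof of Lemma 2.** Let $h(s)=\max_{a_1}Q^*(s,a_1,\pi_2(s))$ and $l(s)=\min_{a_2}Q^*(s,\pi_1(s),a_2)$. The saddle point property gives

$$\operatorname{val}Q(s,\cdot)-\delta\le l(s)\le V^*(s)\le h(s)\le\operatorname{val}Q(s,\cdot)+\delta.$$

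Put $d_+=\|V^{\dagger,\pi_2}-V^*\|$ and $d_-=\|V^*-V^{\pi_1,\dagger}\|$. The Bellman equations of the two best responses imply

$$V^{\dagger,\pi_2}(s)\le h(s)+\gamma d_+,\qquad V^{\pi_1,\dagger}(s)\ge l(s)-\gamma d_-.\tag{2}$$

Hence $d_\pm\le2\delta+\gamma d_\pm$, so $d_\pm\le2\delta/(1-\gamma)$. Subtracting the inequalities in (2) bounds the gap by $2\delta+4\gamma\delta/(1-\gamma)=2(1+\gamma)\delta/(1-\gamma)$. ∎

## 5 Learning with an Abstraction

### 5.1 Suboptimality of Arbitrary Self-Play Learners

The example above defeats one particular method. The next theorem shows that every learner with a small budget has the same worst case.

**Theorem 2.** *Let $\gamma,\eta,\zeta\in(0,1)$ and $0<\epsilon\le\frac{\gamma(1-\gamma)}{2(1+\gamma)}$. There are fixed sets $\mathcal A_1,\mathcal A_2,\mathcal S_A$ such that, for arbitrarily large $|\mathcal S|$, there exist an aggregation function $\phi$, a reset distribution $\rho$, and a finite family of TZMGs with the following properties. The games differ only in $P$ and all satisfy Assumption 1. Every learner with budget $T\le|\mathcal S|^{1-\zeta}$ has, on some game in the family,*

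$$\mathrm E\big[\mathrm{GAP}_\rho(\hat{\boldsymbol\pi})\big]\ge(1-\eta)\,\frac{2(1+\gamma)\epsilon}{(1-\gamma)^2}.$$

Two elementary upper bounds, proved in Appendix A, show that this constant is exact and that the obstruction needs two players. The second is a simple discounted counterpart of the result of Dong, Van Roy, and Zhou (2019).

**Theorem 3.** *Suppose Assumption 1 holds, and let $\eta,\delta\in(0,1)$. With a budget depending only on $|\mathcal S_A|,|\mathcal A|,\gamma,\eta,\delta$, a learner can ensure with probability at least $1-\delta$ that:*

1. *$\mathrm{GAP}(\hat{\boldsymbol\pi})\le B+\eta$ in any TZMG;*
2. *$\mathrm{GAP}_\rho(\hat{\boldsymbol\pi})\le\epsilon/(1-\gamma)+\eta$ for a given reset distribution $\rho$, if $|\mathcal A_2|=1$.*

In the games behind Theorem 2, each player must name a hidden index. An opponent who knows the game can refute a wrong index by playing a key specific to the current ground state. A refutation is costly and forces another attempt. During training, the correct index looks exactly like the others unless many visits share the same set of keys.

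### 5.2 Proofs for Theorem 2

**Proof of Theorem 2.** We hide the correct index with the following standard fact.

**Lemma 3.** *For every integer $r\ge1$ and $\tau\in(0,1)$, there are finitely supported distributions $\mu_0$ on $[0,\tau]$ and $\mu_1$ on $[0,1]$ whose first $r$ moments agree, with $\alpha:=\mu_1(\{1\})>0$.*

*Parameters.* Put

$$\lambda=\frac\eta{12},\qquad b=\frac{\epsilon}{\gamma(1+\lambda)},\qquad\kappa=\frac b{1-\gamma},\qquad c=(1+\gamma)\kappa.$$

The restriction on $\epsilon$ gives $b<c\le1/2$. Choose positive integers $D,m,r$ with $\gamma^D\le\lambda$, $m\ge D/\lambda$ and $r>1/\zeta$. Set

$$\tau=\frac{\lambda(1-\gamma)^2}{8m},\qquad\beta=\frac{\lambda(1-\gamma)}{4D}.$$

Take $\mu_0,\mu_1,\alpha$ from Lemma 3, and choose $n$ with $2(1-\alpha)^n\le\lambda\beta$. Only one further parameter, $N$, will grow.

*States and actions.* A state $(x,t,u)$ consists of

- a location $x=(p,i)\in\{1,2\}\times\{0,\dots,m\}$,
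- a reward $t\in\{0,\pm b,\pm c\}$, and
- a label $u\in[N]$.

We set $R((x,t,u),\boldsymbol a)=t$ and $\phi(x,t,u)=(x,t)$. Thus $|\mathcal S|=10(m+1)N$. Let $\rho$ be uniform on the states $((1,0),0,u)$. An action of player $p$ is a pair $(i_p,j_p)\in[m]\times[n]$, consisting of an index and a key.

*Transitions.* Each label has a table $\xi_u:\{1,2\}\times[m]\times[n]\to[0,1]$. At location $(p,i)$, call $p$ the *owner* and put $q=3-p$. The *claim* is $k=i$ if $i\ge1$, and $k=i_p$ if $i=0$. Toss independent coins $C_1,\dots,C_m\in\{0,1\}$ with

$$\Pr(C_k=1)=\xi_u(p,k,j_p),\qquad\Pr(C_\ell=1)=\xi_u(p,\ell,j_q)\quad(\ell\ne k).$$

Let $Y=1$ if $C_k=1$. Let $Y=-1$ if $C_k=0$ and some other coin equals $1$. Otherwise let $Y=0$. The next label is uniform and independent of everything else. The next location and reward are as follows.

- If $i\ge1$, then $x'=x$ and $t'=\sigma_pbY$.
- If $i=0$, then $t'=\sigma_pcY$, and $x'$ is $(q,0)$, $(p,0)$ or $(p,k)$ according as $Y$ is $1$, $-1$ or $0$.

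*The random game.* Draw $\theta_1,\theta_2$ independently and uniformly from $[m]$. Given $\theta=(\theta_1,\theta_2)$, draw all table entries independently, with

$$\xi_u(p,\ell,j)\sim\mu_1\ \text{ if }\ell=\theta_p,\qquad\xi_u(p,\ell,j)\sim\mu_0\ \text{ otherwise.}$$

Call $u$ *good* if, for both $p$, some key $j$ has $\xi_u(p,\theta_p,j)=1$. A label fails to be good with probability at most $\lambda\beta$. Call the game *valid* if at most $\beta N$ labels fail to be good. By Markov's inequality, the game is valid with probability at least $1-\lambda$.

**Lemma 4.** *Every valid game satisfies Assumption 1.*

**Lemma 5.** *Let $L=\gamma c/(1-\gamma)$. For all sufficiently large $N$, every learner with budget $T\le|\mathcal S|^{1-\zeta}$ satisfies $\mathrm E[\mathrm{GAP}_\rho(\hat{\boldsymbol\pi})]\ge2L(1-10\lambda)$, where the expectation includes the random game.*

From $\rho$, the first reward is zero and all later rewards lie in $[-c,c]$. Hence $0\le\mathrm{GAP}_\rho\le2L$ always, and invalid games contribute at most $2L\lambda$ to the expectation. On some valid game, the expected gap is therefore at least

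$$2L(1-11\lambda)=\frac{1-11\lambda}{1+\lambda}B\ge(1-\eta)B.$$

The valid games form the required family. ∎

**Proof of Lemma 3.** Choose distinct $y_0,\dots,y_r\in[0,\tau]$, with Lagrange basis polynomials $f_0,\dots,f_r$. Let $\mu_0$ be uniform on these points, and put $\alpha=1/\big((r+1)\max_k|f_k(1)|\big)$. Let $\mu_1$ give mass $\alpha$ to $1$ and mass $1/(r+1)-\alpha f_k(1)\ge0$ to $y_k$.

Every polynomial $f$ of degree at most $r$ satisfies $f(1)=\sum_kf_k(1)f(y_k)$, so it has the same integral under both measures. Taking $f=1$ shows that $\mu_1$ has total mass one. ∎

**Proof of Lemma 4.** We compare $V^*$ with $U(x,t,u)=t+\gamma v(x)$, where

$$v(p,i)=\begin{cases}\sigma_p\kappa&\text{if }i\in\{0,\theta_p\},\\-\sigma_p\kappa&\text{otherwise.}\end{cases}$$

Fix $s=(x,t,u)$ with $x=(p,i)$, and fix $\boldsymbol a$. Let $\chi=1$ if the claim is $\theta_p$, and $\chi=-1$ otherwise. Define

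$$F(s,\boldsymbol a)=\sigma_p\chi\big(\gamma\kappa+b\Pr(C_{\theta_p}=1)\big).$$

If $i\ge1$, the successor has $U(s')=\sigma_p(bY+\chi\gamma\kappa)$. If $i=0$, then $U(s')$ equals $\sigma_p\kappa$, $-\sigma_p\kappa$ or $\sigma_p\chi\gamma\kappa$ according as $Y$ is $1$, $-1$ or $0$. In all cases $|U(s')|\le\kappa$.

With probability at least $1-m\tau$, every coin other than $C_{\theta_p}$ is zero. Then $Y=\chi C_{\theta_p}$, and both cases give $U(s')=\sigma_p\chi(\gamma\kappa+bC_{\theta_p})$. Consequently,

$$\|PU-F\|\le2\kappa m\tau.\tag{3}$$

Next let $y=\max_j\xi_u(p,\theta_p,j)$. If $i\in\{0,\theta_p\}$, the owner secures $\sigma_pF=\gamma\kappa+by$ by naming $\theta_p$ with the best key, and no entry of $\sigma_pF$ is larger. Otherwise $\sigma_pF$ depends only on the other player's key, and its minimum is $-\gamma\kappa-by$. Therefore

$$|\operatorname{val}F(s,\cdot)-v(x)|=b(1-y)\le b\,\mathbf 1[u\text{ is not good}].\tag{4}$$

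Put $\Delta=\max_{x,t}\big|N^{-1}\sum_u(V^*-U)(x,t,u)\big|$. The next label is uniform and independent of $(x',t')$, so $\|P(V^*-U)\|\le\Delta$. By (1) and (3),

$$|Q^*(s,\boldsymbol a)-t-\gamma F(s,\boldsymbol a)|\le\gamma(\Delta+2\kappa m\tau).\tag{5}$$

Take matrix-game values in (5), apply (4), and average over $u$. This gives $\Delta\le\gamma(\Delta+\omega)$, where

$$\omega=2\kappa m\tau+b\beta\le b\lambda(1-\gamma)/2.$$

Hence $\Delta+\omega\le\omega/(1-\gamma)\le b\lambda/2$, and the right side of (5) is at most $\gamma b\lambda/2$.

For a fixed $\boldsymbol a$, two merged states have the same $t$, $p$ and $\chi$. Their values of $F$ thus differ by at most $b$. Their values of $Q^*$ differ by at most $\gamma b+\gamma b\lambda=\epsilon$. ∎

**Proof of Lemma 5.** For $o\in\{1,2\}$, let $J_o(u)$ be the least $j$ with $\xi_u(o,\theta_o,j)=1$, or $1$ if there is none. Fix a player $p$ and put $q=3-p$. Let $\nu_q$ be the policy of player $q$ that plays $(\theta_q,J_o(u))$ at any state with owner $o$ and label $u$. We test $\hat\pi_p$ against $\nu_q$, starting from $s_0\sim\rho$. Write $u_h$ and $t_h$ for the label and reward at time $h$ of this test.

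*Labels.* Draw the $T$ training labels and all test labels in advance. They are independent of the game. Let $\mathcal E$ be the event that no training label occurs more than $r$ times, and that $u_0,\dots,u_{D-1}$ are distinct and absent from training. Then

$$\Pr(\mathcal E^c)\le\frac{T^{r+1}}{N^r}+\frac{D(T+D)}N.$$

Since $T=O(N^{1-\zeta})$ and $(r+1)\zeta>1$, this is at most $\lambda$ for large $N$. Condition on any labels in $\mathcal E$. Condition also on the random seeds of the learner and of its output policy.

*Training reveals nothing about $\theta$.* Given the tables, the probability of a feasible training transcript is a product with one factor per step. Each factor is a polynomial in the entries of the current label's table, with coefficients that do not involve $\theta$. It has degree at most one in each entry, because the $m$ coins use distinct entries.

Each table is used at most $r$ times, so the product has degree at most $r$ in each entry. Given $\theta$, the entries are independent and their first $r$ moments do not depend on $\theta$. The transcript is therefore independent of $\theta$.

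Given $\theta$, the tables of $u_0,\dots,u_{D-1}$ are independent of the transcript. The joint law of the keys $J_o(u_h)$, for $o\in\{1,2\}$ and $h<D$, does not depend on $\theta$. Thus $\theta_p$ is uniform conditionally on the transcript, these keys and $\theta_q$.

*The test.* Consider the target path

$$s_0=((1,0),0,u_0),\qquad s_h=((p,0),-\sigma_pc,u_h)\quad(1\le h\le D).$$

Run $\hat\pi_p$ for $D$ steps on the history formed by these states, the actions of $\nu_q$ at them, and its own earlier actions. The $D$ indices it names are functions of the transcript, the keys and $\theta_q$. They include $\theta_p$ with probability at most $D/m\le\lambda$. Also, one of $u_0,\dots,u_{D-1}$ fails to be good with probability at most $D\lambda\beta\le\lambda$.

Suppose neither event occurs. As long as the actual test has followed the target path, its actions are those of the run just described. There are two kinds of step.

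- The owner is $q$. This happens only when $p=2$ and $h=0$. The claim is $\theta_q$ and $C_{\theta_q}=1$ surely, so $Y=1$ and the test stays on the path.
- The owner is $p$. The claim is some $k\ne\theta_p$, and $C_{\theta_p}=1$ surely. So $Y=-1$ and the test stays on the path, unless $C_k=1$. That has probability at most $\tau$.

Removing the conditioning, the test leaves the path within $D$ steps with probability at most $3\lambda+D\tau\le4\lambda$.

The return $\sigma_p\sum_h\gamma^ht_h$ of player $p$ is always at most $L$. On the target path it is at most $-L(1-2\gamma^D)$. Its expectation is therefore at most

$$-L(1-2\gamma^D)+8\lambda L\le-L(1-10\lambda).$$

Adding the bounds for $p=1$ and $p=2$ proves the lemma. ∎

## 6 Extensions

We now vary two features of Theorem 2: the number of actions and the access to the model. The proofs are in Appendices B and C.

The sets $\mathcal A_i$ and $\mathcal S_A$ in Theorem 2 grow as $\gamma\to1$. For Markov outputs and a smaller budget, the quadratic dependence persists with sets of constant size.

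**Theorem 4.** *Let $\gamma$ and $\epsilon$ be as in Theorem 2. For every $N$, there is a family of TZMGs satisfying Assumption 1, differing only in $P$, with two actions per player, eight abstract states and $8N$ ground states, such that the following holds for a reset distribution $\rho$. Every learner with budget $T\le\sqrt{|\mathcal S|}/7$ that outputs a Markov profile has, on some game in the family,*

$$\mathrm E\big[\mathrm{GAP}_\rho(\hat{\boldsymbol\pi})\big]\ge\frac{\gamma\epsilon}{10(1-\gamma)^2}.$$

When $P$ is known, a horizon factor can be removed. It then suffices that merged states share an approximate saddle point and value.

**Assumption 2.** For each $s_A$ there are mixed actions $\psi_1,\psi_2$ such that $Q^*(s,a_1,\psi_2)-Q^*(s',\psi_1,a_2)\le\epsilon$ for all $s,s'\in G(s_A)$ and all $a_1,a_2$.

Assumption 1 implies Assumption 2. Indeed, the matrix

$$M_{s_A}(\boldsymbol a)=\tfrac12\Big(\max_{s\in G(s_A)}Q^*(s,\boldsymbol a)+\min_{s\in G(s_A)}Q^*(s,\boldsymbol a)\Big)\tag{6}$$

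is within $\epsilon/2$ of $Q^*(s,\cdot)$ for each $s\in G(s_A)$, so any of its saddle points will do.

Following the robust approach of Petrik and Subramanian (2014), let each player plan as if the opponent also chose the ground state. For $v:\mathcal S_A\to\mathbb R$, write $Q_v=R+\gamma P(v\circ\phi)$, and consider

$$\underline v(s_A)=\max_{\psi_1}\min_{s\in G(s_A),\,a_2}Q_{\underline v}(s,\psi_1,a_2),\qquad\overline v(s_A)=\min_{\psi_2}\max_{s\in G(s_A),\,a_1}Q_{\overline v}(s,a_1,\psi_2).\tag{7}$$

Each right side is a $\gamma$-contraction, evaluated by one linear program per abstract state. Each equation thus has a unique solution. Let $\boldsymbol\pi^\circ(s)$ consist of a maximizer and a minimizer in (7) at $\phi(s)$. Computing this profile requires neither $Q^*$ nor $\epsilon$.

**Theorem 5.** *Under Assumption 2,*

$$\mathrm{GAP}(\boldsymbol\pi^\circ)\le\|\overline v-\underline v\|\le\frac{(1+\gamma)\epsilon}{1-\gamma}.$$

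*Conversely, for $\epsilon\le1/(1+\gamma)$ and every $n\ge2$, there is a game satisfying Assumption 1 in which every Markov profile that depends only on $\phi(s)$ has gap at least $\frac{n-1}{n+\gamma}\cdot\frac{(1+\gamma)\epsilon}{1-\gamma}$.*

## 7 Conclusion

Under abstraction by minimax values, the worst duality gap of an abstract equilibrium is exactly $2(1+\gamma)\epsilon/(1-\gamma)^2$ whenever this is below the trivial bound. For small $\epsilon$, no self-play learner with budget $|\mathcal S|^{1-\zeta}$ has a better guarantee, in contrast with MDPs. With a known model, the optimal guarantee for abstract Markov policies is $(1+\gamma)\epsilon/(1-\gamma)$. Open questions include the exact learning constant for a fixed number of actions, and the number of queries at chosen ground states needed to reach the smaller bound.

## A Proofs for Theorem 3

*Part 1.* Use uniform weights. For each $(s_A,\boldsymbol a)$, perform $k$ resets to $s_A$, each followed by one step with $\boldsymbol a$. Let $\hat Q$ be the minimax state-action values of the empirical abstract game.

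For a sampled transition $(s,\boldsymbol a,s')$, the variable $R(s,\boldsymbol a)+\gamma V_A^*(\phi(s'))$ lies in $[0,1/(1-\gamma)]$ and has mean $Q_A^*(s_A,\boldsymbol a)$. By Hoeffding's inequality, with probability at least $1-\delta$ all the sample means have error at most

$$\omega=\frac1{1-\gamma}\sqrt{\frac{\log(2|\mathcal S_A||\mathcal A|/\delta)}{2k}}.$$

On this event, (1) gives $\|\hat Q-Q_A^*\|\le\omega+\gamma\|\hat Q-Q_A^*\|$. Output a saddle point of $\hat Q(\phi(s),\cdot)$ at each $s$. By Lemmas 1 and 2, the gap is at most $2(1+\gamma)(\epsilon+\omega)/(1-\gamma)^2$. This is at most $B+\eta$ for large $k$.

*Part 2.* At each $s_A$, choose an action maximizing $M_{s_A}$ from (6). Its $Q^*$ value is at least $V^*(s)-\epsilon$ at every $s\in G(s_A)$. Summing the discounted losses along a trajectory, this deterministic abstract policy loses at most $\epsilon/(1-\gamma)$.

There are $|\mathcal A_1|^{|\mathcal S_A|}$ deterministic abstract policies. Truncated rollouts from $\rho$ estimate all their values within $\eta/2$ with probability at least $1-\delta$, by Hoeffding's inequality. The required number and length of rollouts depend only on the stated parameters. Output the policy with the largest estimate. ∎

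## B Proofs for Theorem 4

Put $b=\epsilon/(2\gamma)$, $\kappa=b/(1-\gamma)$ and $d=-\gamma\kappa/3$. Both action sets are $\{\pm1\}$. A state $(x,t,u)$, with $u\in[N]$, has reward $t$ and abstract state $(x,t)$.

The abstract states are $(z,d\pm\gamma\kappa)$, and $(g_i,t)$ for $i\in\{\pm1\}$ and $t\in\{d,b,-b\}$. The last three rewards are treated as distinct symbols even if two coincide numerically. All rewards lie in $[-1/2,1/2]$. Let $\rho$ be the reset distribution of $(z,d+\gamma\kappa)$.

A game is specified by signs $\theta,k_1,\dots,k_N$, which we draw independently and uniformly. The next label is always uniform and independent. The next abstract state is determined as follows.

- From $g_i$, go to $(g_i,bk_ua_1)$ if $i=\theta$, and to $(g_i,bk_ua_2)$ otherwise.
- From $z$, with probability $1/3$, go to $(z,d-\theta a_1\gamma\kappa)$. With probability $2/3$, go to $(z,d+\theta a_1\gamma\kappa)$ if $a_2=k_u$, and to $(g_{a_1},d)$ otherwise.

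Let $v(z)=0$, $v(g_i)=i\theta\kappa$ and $U(x,t,u)=t+\gamma v(x)$. Then

$$PU=\begin{cases}bk_ua_1+\gamma\kappa&\text{at }g_\theta,\\bk_ua_2-\gamma\kappa&\text{at }g_{-\theta},\\(\theta a_1-1)\gamma\kappa/3&\text{at }z.\end{cases}$$

In each case $\operatorname{val}PU=v(x)$. By (1), $V^*=U$ and $Q^*=t+\gamma PU$. Merged states differ in $Q^*$ by at most $2\gamma b=\epsilon$. At $z$, the action $a_1=-\theta$ has

$$V^*-Q^*=\frac{2\gamma^2\kappa}3=\frac{\gamma\epsilon}{3(1-\gamma)},\tag{8}$$

and $a_1=\theta$ has $V^*-Q^*=0$.

The training labels are distinct with probability at least $1-T^2/(2N)\ge9/10$. Condition on this event, so that every step uses a fresh uniform sign $k_u$. At $g_i$, the next reward is then uniform on $\{\pm b\}$. At $z$, the outcomes $(z,d+\gamma\kappa)$, $(z,d-\gamma\kappa)$ and $(g_{a_1},d)$ are equally likely. Hence $\hat\pi_1$ is independent of $\theta$, and each of the quantities

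$$y_\pm=\frac1N\sum_u\hat\pi_1(-\theta\mid z,d\pm\gamma\kappa,u)$$

has conditional mean $1/2$.

Let player 2 play $a_2=k_u$. From $\rho$, the location then stays at $z$ forever. Player 1 chooses $-\theta$ with probability $y_+$ at time zero. At any later time, each of the two rewards has probability at least $1/3$, and the label is independent and uniform. She therefore chooses $-\theta$ with probability at least $(y_++y_-)/3$. In both cases the conditional mean is at least $1/3$.

Her shortfall from $V^*$ is the expected discounted sum of $V^*-Q^*$ along the play. It is a lower bound on $\mathrm{GAP}_\rho$. By (8), its average over the family is at least

$$\frac9{10}\cdot\frac13\cdot\frac{\gamma\epsilon}{3(1-\gamma)}\cdot\frac1{1-\gamma}=\frac{\gamma\epsilon}{10(1-\gamma)^2}.$$

Some game in the family attains at least this average. ∎

## C Proofs for Theorem 5

*Upper bound.* By (7), $Q_{\underline v}(s,\pi_1^\circ(s),a_2)\ge\underline v(\phi(s))$ for all $s$ and $a_2$. Iterating this inequality along any play, and arguing symmetrically for player 2, gives

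$$\underline v\circ\phi\le V^{\pi_1^\circ,\dagger}\le V^*\le V^{\dagger,\pi_2^\circ}\le\overline v\circ\phi.$$

This proves the first inequality.

For each $s_A$, take $\psi_1,\psi_2$ from Assumption 2 and set

$$l(s_A)=\min_{s\in G(s_A),\,a_2}Q^*(s,\psi_1,a_2),\qquad h(s_A)=\max_{s\in G(s_A),\,a_1}Q^*(s,a_1,\psi_2).$$

Then $l\circ\phi\le V^*\le h\circ\phi$ and $h-l\le\epsilon$. Put $d_-=\|V^*-\underline v\circ\phi\|$ and $d_+=\|\overline v\circ\phi-V^*\|$. Using $\psi_1$ and $\psi_2$ in (7) yields

$$\underline v\ge l-\gamma d_-,\qquad\overline v\le h+\gamma d_+.$$

Hence $d_\pm\le\epsilon+\gamma d_\pm$, and

$$\overline v-\underline v\le\epsilon+\frac{2\gamma\epsilon}{1-\gamma}=\frac{(1+\gamma)\epsilon}{1-\gamma}.$$

*Lower bound.* Let $\mathcal S=\{1,2\}\times[n]$, $\phi(p,k)=p$, $\mathcal A_1=\mathcal A_2=[n]$ and $c=(1+\gamma)\epsilon/2\le1/2$. At $(p,k)$ the rules are:

- If $a_p=k$, the reward is $\sigma_pc$ and the next state is uniform on $G(3-p)$.
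- If $a_p\ne k$, the reward is $-\sigma_pc$ and the next state is uniform on $G(p)$.

Equation (1) is solved by $V^*(p,k)=\sigma_p\epsilon/2$, with $Q^*=\sigma_p\epsilon/2$ in the first case and $Q^*=-\sigma_p\epsilon/2$ in the second. So Assumption 1 holds.

Let player $p$ use any abstract Markov policy, and let the opponent always play the current $k$. From a uniform state of $G(p)$, player $p$ matches $k$ with probability $1/n$. Let $L$ be her average shortfall from the minimax value on $G(p)$. Her shortfall on $G(3-p)$ is then $\gamma L$, and

$$L=\Big(1-\frac1n\Big)(\epsilon+\gamma L)+\frac{\gamma^2L}n,\qquad\text{so}\qquad L=\frac{(n-1)\epsilon}{(n+\gamma)(1-\gamma)}.$$

Averaged over $G(1)$, player 1 falls short by $L$ and player 2 by $\gamma L$. The gap is therefore at least $(1+\gamma)L$. ∎
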